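# Near-Optimal Complexity Separation for Convex Federated Modes under Arbitrary Server Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work on structured heterogeneity contacts two data modes at separate rates, each set by one Hessian similarity constant. We determine the separate rates for a far larger class of problems. A call to a mode may return any continuously differentiable surrogate that is exact to first order at the query point. Let $w_j(k,t)$ be the Kolmogorov $k$-width of the gradient errors of mode $j$ within distance $t$ of a query. Let $n_j$ be the least $n$ with $w_j(n,R/n^{3/2})\le\varepsilon\sqrt n/R$.

For any fixed number of convex modes, and with unrestricted server computation, one deterministic method finds an $\varepsilon$-minimizer over a convex set of radius $R$ using $\tilde O(n_j)$ calls to mode $j$, for all $j$ at once. It knows neither the widths nor the subspaces attaining them. For every width profile, $\Omega(n_j)$ calls are necessary in high dimension, even for a randomized method facing that mode alone. Under Hessian similarity, each direction of large mismatch therefore costs polylogarithmically many calls, charged only to its own mode. We also show that deterministic separation can fail completely if only the sum of the modes is convex.

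## 1 Introduction

In federated learning, a server trains a model on data held by clients, and contacting them is the main expense. The server often has data of its own, which represent some parts of the population better than others. The paper *Complexity-Separated Schemes for Addressing Structured Heterogeneity in Federated Learning*, cited below as [HASCA], models this by splitting the loss into modes with separate oracles. We study the problem

$$\min_{x\in Q}\Big[h(x)=\sum_{j=1}^m f_j(x)\Big].\tag{1}$$

If the server holds a proxy $s_j$ for mode $j$, one contact at $z$ gives it the surrogate

$$P_{j,z}(x)=s_j(x)+(f_j-s_j)(z)+\langle\nabla(f_j-s_j)(z),x-z\rangle .\tag{2}$$

For two non-convex modes, [HASCA] finds a stationary point with a number of contacts per mode proportional to $\delta_j=\sup\|\nabla^2(f_j-s_j)\|$. As a separate problem, it treats a small block of parameters that is much more heterogeneous than the rest.

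**Structure within a mode.** These two forms of heterogeneity can occur together. Each mode may be badly represented in a few unknown directions and well represented elsewhere. A single constant charges the worst mismatch to all directions. Cutting-plane methods handle $k$ bad directions in about $k$ calls. Placed inside an outer loop for another mode, however, they pay this price at every outer step.

**Structure of the surrogate.** The form (2) is only one choice. Clients may send curvature information or a synthetic dataset, and different modes may send different things. The resulting error can have either sign, and the surrogate need not be convex.

This leads to a general question. *Whatever surrogates are available, can every mode be contacted only as often as it would be if it were alone?* For a fixed number of convex modes, with surrogate quality measured by the widths of the errors, the answer is yes up to logarithms.

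## 2 Notation

The cost of a method is its vector of **call counts**, one entry per mode. Server computation and message length are not charged.

We write $B_r$ for the Euclidean ball of radius $r$ about $0$, $\|x\|_H=\langle Hx,x\rangle^{1/2}$, and $a_+=\max\{a,0\}$. Relative entropy is denoted by $\mathrm{KL}$. The letter $C$ stands for absolute constants. The symbol $\tilde O$ hides logarithmic factors for fixed $m$. No upper bound depends on the ambient dimension.

## 3 Our Contribution

- **Separation for arbitrary surrogates.** For convex modes, mode $j$ is called $\tilde O(n_j)$ times, where $n_j$ depends only on its own surrogate errors (Theorem 1). No similarity parameter is an input.
- **Spectral rates under similarity.** Let $\delta_j^{(k)}$ be the similarity constant after discarding $k$ directions. A convex mode then costs $\tilde O\big(\min_k\{1+k+\sqrt{\delta_j^{(k)}R^2/\varepsilon}\}\big)$ calls (Corollary 1). There is a version for weakly convex modes (Corollary 3).
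- **Optimality.** A randomized lower bound matches Theorem 1, up to logarithms, for every width profile (Theorem 2).
- **A limit of separation.** If only $h$ is convex, a deterministic method in high dimension can be forced to call a mode with $n_1=O(1)$ as many as $\Omega(n_2)$ times (Theorem 3).

These are results about communication. We do not claim polynomial server time, and the power of the logarithm grows linearly in $m$.

## 4 Related Works

### 4.1 Complexity Separation

**Composite-sum case.** Gradient sliding separates a smooth term from a non-smooth one (Lan, 2016), or two smooth terms (Lan and Ouyang, 2016). There are high-order (Kamzolov et al., 2020), parameter-free (Wu et al., 2026) and recursive (Nguyen and Gasnikov, 2026) versions. Their guarantees use scalar regularity constants. Dong et al. (2022) minimize sums of low-dimensional convex functions with a total number of calls nearly linear in the sum of the dimensions.

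**Small blocks and spectra.** For a small block of variables, Gladin et al. (2021) nest cutting planes and acceleration, which multiplies their costs. Fomin and Gasnikov (2026) avoid accurate inner solves for saddle problems with a small block. Gladin (2026) gives a cutting-plane method that discovers the relevant directions. For a single quadratic, the rate $\min_k\{k+\sqrt{\lambda_k/\mu}\}$ is known up to logarithms (Axelsson and Lindskog, 1986; Liu et al., 2023).

### 4.2 Hessian Similarity

Shamir et al. (2014) exploited Hessian similarity, and Kovalev et al. (2022) attained the square-root dependence on $\delta$ required by Arjevani and Shamir (1). Woodworth et al. (2023) treat general proxy losses. The closest works are [HASCA] and the accelerated two-mode methods of Bylinkin et al. (2026). Both describe each mode by one constant, which is the case $k=0$ of our profile.

Our proofs borrow several ideas. Acceleration by contraction toward the current point follows Lan (2015) and Doikov and Nesterov (2020). The radius $R/n^{3/2}$ is that of ball acceleration (Carmon et al., 2020). We also use center-of-gravity localization, the entropic barrier (Bubeck and Eldan, 2015), information projections (Csiszár, 1975), and the determinant potential from online learning. The new ingredients are a certificate that passes between modes and a way to build it from surrogates with indefinite error.

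## 5 Setup

Let $Q$ be a known compact convex set with $0\in Q\subseteq B_R$.

**Assumption 1.** *Each $f_j:\mathbb R^d\to\mathbb R$ is convex. A call to mode $j$ at $z\in B_{3R}$ returns a $C^1$ function $P_{j,z}$ with $P_{j,z}(z)=f_j(z)$ and $f_j'(z):=\nabla P_{j,z}(z)\in\partial f_j(z)$.*

**Assumption 2.** *For a known $G$ and all $x,z\in B_{3R}$, both $\|f_j'(x)\|$ and $\|f_j'(x)-\nabla P_{j,z}(x)\|$ are at most $G$.*

We take $0<\varepsilon\le GR$. The constant $G$ enters our bounds only through $\mathcal L=m+\log(GR/\varepsilon)$.

**Definition 1.** *The error sets and the width profile of mode $j$ are*

$$\mathcal E_j(t)=\{f_j'(x)-\nabla P_{j,z}(x):\ x,z\in B_{3R},\ \|x-z\|\le t\},$$

$$w_j(k,t)=\min_{\dim V\le k}\ \sup_{e\in\mathcal E_j(t)}\operatorname{dist}(e,V),$$

*where $V$ ranges over linear subspaces. The complexity of mode $j$ is*

$$n_j=\min\big\{n\ge1:\ w_j(n,R/n^{3/2})\le\varepsilon\sqrt n/R\big\}.\tag{3}$$

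Note that $n_j\le\lceil(GR/\varepsilon)^2\rceil$.

For the surrogate (2), let $\delta_j^{(k)}$ be the least Lipschitz constant of $\Pi_{V^\perp}\nabla(f_j-s_j)$ over $\dim V\le k$, where $\Pi$ denotes orthogonal projection. Then $w_j(k,t)\le\delta_j^{(k)}t$, and $\delta_j^{(0)}$ is the usual similarity constant. For quadratics, $\delta_j^{(k)}$ is the $(k+1)$-st singular value of the Hessian difference.

## 6 Algorithms and Analysis

### 6.1 Mode-Based Structured Heterogeneity

Each mode keeps a log-concave distribution for the location of the solution, and all these distributions share one mean. What a mode learns in one inner loop stays in its distribution for the next. This prevents the costs from multiplying.

Mode $j$ also has a budget $N_j$ and a matrix $H_j\succeq I$, which grows in directions where its surrogate has failed. With the absolute constant $c\in(0,1]$ of Lemma 4, set

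$$\eta=\frac{\varepsilon}{65\cdot4^m},\quad \Theta^2=8\log\frac{2GR}{\eta},\quad \sigma_j=R\sqrt{\frac m{N_j}},\quad r_j=\Theta\sigma_j,\quad \rho_j=\frac c{N_j},\quad \rho_0=1 .$$

We keep $N_j\ge m\Theta^2$, so that $r_j\le R$. Put $\varepsilon_{m+1}=0$ and $\varepsilon_i=4(\varepsilon_{i+1}+48\eta)$. Then $\varepsilon_1+m\eta\le\varepsilon$.

**Copies.** For $\tau\in(0,1]$, a *$\tau$-copy* of $f_j$ is a function $F(v)=\tau^{-1}f_j(z+\tau v)+b$, with known $b$ and known $z\in B_{(1-\tau)R}$. One call at $o\in B_{3R}$ gives a correspondingly rescaled surrogate $P$, and

$$F'(v)-\nabla P(v)\in\mathcal E_j(\tau\|v-o\|)\qquad\text{for }v\in B_{3R}.\tag{4}$$

**Models.** A *model* is a maximum of finitely many affine functions. A model $\hat F$ is *valid* for a copy $F$ of $f_j$ if

$$\mathbb E\hat F(x+\xi)\le F(x)+\eta$$

for all $x$ and all centered Gaussian $\xi$ with covariance at most $\sigma_j^2H_j^{-1}$. Tangents are valid. Validity is preserved by convex combinations, by increasing $F$, and by increasing $H_j$.

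**Tuples.** A *tuple of level $i$* is $\mathbf q=(u;q_i,\dots,q_m)$, where the $q_j$ are probability measures with mean $u$. At level $m+1$ it is just a point. A tuple $\mathbf p$ is *admissible* if each $p_j$ has density proportional to $\exp(-\|x\|^2/2\sigma_j^2-U_j(x))$ with $U_j$ finite and convex. Define

$$\mathcal D(\mathbf q\|\mathbf p)=\sum_{j\ge i}\mathrm{KL}(q_j\|p_j)/N_j .$$

**Definition 2.** *The task $(i,\rho,\epsilon)$ receives $\rho$-copies $F_i,\dots,F_m$, a known closed convex $\psi$ with domain in $Q$, and an admissible tuple $\mathbf p$ with mean in $\operatorname{dom}\psi$. It must return $v\in\operatorname{dom}\psi$ and valid models $\hat F_j$ such that*

$$\Phi(v)\le\mathcal M(\mathbf q)+\epsilon\qquad\text{whenever }\mathcal D(\mathbf q\|\mathbf p)\le\rho,\tag{5}$$

*where $\Phi=\psi+\sum_{j\ge i}F_j$ and $\mathcal M(\mathbf q)=\psi(u)+\sum_{j\ge i}\mathbb E_{q_j}\hat F_j$.*

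Write $\mathrm{Solve}_i$ for the task $(i,\rho_{i-1},\varepsilon_i)$ and $\mathrm{Step}_i$ for the task $(i,\rho_i,\varepsilon_i/4)$. The task $\mathrm{Solve}_{m+1}$ just minimizes $\psi$ and needs no calls. The next two lemmas supply the recursion, assuming $N_1\le\dots\le N_m$.

**Lemma 1.** *$\mathrm{Solve}_i$ reduces to $O(\mathcal L\rho_{i-1}/\rho_i)$ instances of $\mathrm{Step}_i$. In addition, it calls each mode $j\ge i$ once at the start and $O(1)$ times per instance.*

**Lemma 2.** *An attempt at $\mathrm{Step}_i$ uses $O(\mathcal L)$ calls to mode $i$ and $O(\mathcal L)$ instances of $\mathrm{Solve}_{i+1}$. It either succeeds or finds $e\in\mathcal E_i(2\rho_ir_i)$ with $r_i\|e\|_{H_i^{-1}}>\eta$.*

After a failed attempt, we update

$$H_i\leftarrow H_i+ee^\top/\|e\|_{H_i^{-1}}^2\tag{6}$$

and attempt the same step again.

Lemma 2 is the main difficulty. A surrogate with indefinite error cannot serve as a lasting lower bound. Tangents can, but they ignore the curvature known to the server. We use the surrogate to choose which tangents to collect. The right choice depends on a multiplier describing the other modes, and that multiplier depends on the choice. We iterate, and show that each unsuccessful iteration halves the remaining discrepancy.

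**Lemma 3.** *If $N_j\ge N_j^*:=Cm\Theta^2(\varepsilon/\eta)^2n_j$, then $H_j$, started at $I$, is updated at most $N_j/m$ times.*

---

**Algorithm 1**

**Input:** $Q,R,G,\varepsilon$.

1. Set $N_j=\lceil m\Theta^2\rceil$ for every $j$.
2. Label the modes so that $N_1\le\dots\le N_m$. Set $H_j=I$ and $p_j=\mathcal N(0,\sigma_j^2I)$.
3. Run $\mathrm{Solve}_1$ on $f_1,\dots,f_m$, with $\psi$ the indicator of $Q$.
4. If during this run some $H_j$ is updated more than $N_j/m$ times, abort the run, double $N_j$, and go to Line 2.

**Output:** the point returned by the first completed run.

---

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns $x\in Q$ with $h(x)\le\min_Qh+\varepsilon$. For every $j$, it calls mode $j$ at most*

$$(C\mathcal L)^{2m+2}\,n_j\quad\text{times.}$$

**Corollary 1.** *Under the same assumptions, if $w_j(k,t)\le\delta t^\nu$ for some $k$, some $\nu\ge0$ and all $t>0$, then mode $j$ is called*

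$$\tilde O\Big(1+k+(\delta R^{1+\nu}/\varepsilon)^{2/(1+3\nu)}\Big)\quad\text{times.}$$

*In particular, with the surrogate (2) it is called $\tilde O\big(\min_k\{1+k+\sqrt{\delta_j^{(k)}R^2/\varepsilon}\}\big)$ times.*

The table gives examples. The first three bounds are required only after projection away from an unknown $k$-dimensional subspace. Different modes may use different rows.

| Reply | Bound | Calls, up to logarithms |
|---|---|---|
| Value and gradient | $\lVert\nabla(f_j-s_j)\rVert\le\zeta$ | $1+k+\zeta^2R^2/\varepsilon^2$ |
| Value and gradient | $\lVert\nabla^2(f_j-s_j)\rVert\le\delta$ | $1+k+\sqrt{\delta R^2/\varepsilon}$ |
| Derivatives up to order $p$ | $\lVert D^p\nabla(f_j-s_j)\rVert\le\delta$ | $1+k+(\delta R^{p+1}/\varepsilon)^{2/(3p+1)}$ |
| Any surrogate | Exact within distance $t$ | $1+(R/t)^{2/3}$ |

For instance, a spectrum $\delta_j^{(k)}\le\delta_j/(k+1)$ replaces the square-root rate by $\tilde O\big(1+(\delta_jR^2/\varepsilon)^{1/3}\big)$, regardless of the profiles of the other modes.

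#### 6.1.1 Lower Bounds

The other modes may be zero, so it suffices to bound the cost of a single mode.

**Theorem 2.** *Let $w(k,t)\ge0$ be non-increasing in $k$ and non-decreasing in $t$. Suppose (3) gives a finite $n$, and that $K=\lfloor(n-1)/36\rfloor\ge1$. Let $Q=B_R$ in sufficiently high dimension. Every randomized method making fewer than $K$ calls fails to find an $\varepsilon$-minimizer, with probability at least $1/2$, on some convex mode with profile at most $w$ and $G=6\varepsilon\sqrt K/R$.*

*If $w(k,t)=\delta_kt$, this also holds for the surrogate (2), with $s=0$ and $\delta^{(k)}\le\delta_k$ for all $k$. In that case $n\ge\frac12\min_k\{k+\sqrt{\delta_kR^2/\varepsilon}\}$.*

Up to logarithms, there is thus no trade-off between convex modes. The next theorem shows that convexity of the sum would not suffice for Theorem 1.

**Theorem 3.** *Let $n,T\ge1$, $d\ge2T+3$ and $Q=B_R$. Consider a deterministic method with at most $T$ value-and-gradient calls, at most $n$ of them to $f$. It fails to find an $\varepsilon$-minimizer of $f+g$ for some $C^\infty$ functions with $f+g$ convex and*

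$$\|\nabla f\|\le12\varepsilon/R,\qquad\|\nabla g\|\le28\varepsilon\sqrt n/R .$$

With tangents as surrogates, these modes have $n_f=O(1)$ and $n_g=O(n)$. If the server knew $g$, Theorem 1 with one mode would need only $\tilde O(1)$ calls to $f$. Theorem 3 concerns gradient similarity and deterministic methods. It makes no claim about randomized methods or Hessian similarity.

### 6.2 Coordinate-Based Structured Heterogeneity

Following [HASCA], let $\delta_x,\delta_y,\delta_{xy}$ bound the blocks of $\nabla^2(f_j-s_j)$ for variables $(x,y)$ with $y\in\mathbb R^{d_y}$. That paper uses this structure to shorten messages. For convex modes it also reduces their number.

**Corollary 2.** *Under Assumptions 1 and 2, such a mode with the surrogate (2) is called*

$$\tilde O\Big(1+d_y+\sqrt{(\delta_x+\delta_{xy})R^2/\varepsilon}\Big)\quad\text{times.}$$

*The blocks may be unknown and may differ between modes.*

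Here $\delta_y$ matters only through $\log G$. The gain persists under moderate non-convexity.

**Corollary 3.** *Use the surrogates (2) on $\mathbb R^d$. Suppose all $f_j,s_j$ have $L$-Lipschitz gradients and each $f_j+\frac{\lambda_j}2\|\cdot\|^2$ is convex, with $L$ and $\lambda_j\ge0$ known. Let $\lambda=\sum_j\lambda_j>0$ and $h(0)-\inf h\le\Delta_h$. A point with $\|\nabla h\|\le\varepsilon$ can be found with*

$$\tilde O\Big(\big(1+\lambda\Delta_h/\varepsilon^2\big)\min_k\big\{1+k+\sqrt{\delta_j^{(k)}/\lambda}\big\}\Big)$$

*calls to mode $j$, for all $j$ at once.*

For $\lambda\ll\delta_j^{(0)}$ and small $\varepsilon$, this improves on the rate $\delta_j^{(0)}\Delta_h/\varepsilon^2$. Some restriction on non-convexity is needed, because that rate is optimal already in dimension seven (Zhou et al., 2026).

# Appendix

## A Auxiliary Lemmas

**Lemma 4.** *There is an absolute $c\in(0,1]$ with the following property. Let $p$ be a log-concave density with mean $o$ and covariance $\Sigma$, and let $A=o+\frac1{48}\Sigma^{1/2}B_1$. If $\mathrm{KL}(q\|p)\le c$, then the mean of $q$ lies in $A$. Moreover, $\mathbb E_q\,l_+\ge3\max_Al$ for every affine $l$ with $l(o)\le0$.*

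*Proof.* Let $Z=\langle g,X-o\rangle$ with $\|g\|_\Sigma=1$. Under $p$, it is log-concave with mean $0$ and variance $1$. Such a variable has density at most $1$ and satisfies $\Pr(|Z|>t)\le e^{1-t}$ (Lovász and Vempala, 2007).

The density bound gives $\mathbb E_p|Z|\ge1/4$, so $\mathbb E_pZ_+\ge1/8$. For $W\in\{Z,Z_+\}$, the tail bound gives $\log\mathbb E_pe^{\pm s(W-\mathbb E_pW)}\le Cs^2$ for $0\le s\le1/2$. Apply the inequality $\mathbb E_qY\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^Y$ with $s=\sqrt c$. For small enough $c$,

$$|\mathbb E_qW-\mathbb E_pW|\le(1+C)\sqrt c\le1/48 .$$

The case $W=Z$, for all $g$, proves the first claim. The case $W=Z_+$ gives $\mathbb E_qZ_+\ge1/16$. Write $l=tZ-b$ with $t,b\ge0$. Then $\mathbb E_ql_+\ge t/16-b\ge3(t/48-b)=3\max_Al$. ∎

For a fixed mode, we drop its index and write $Y=\{y:\|y\|_H\le r\}$. The support function of $Y$ is $\|g\|_*=r\|g\|_{H^{-1}}$.

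**Lemma 5.** *Let $T_1,T_2$ be tangents of a copy $F$, obtained at points of $B_{3R}$. For every $\theta$, the model $\hat F=\max_{l=1,2}\{T_l-\|\nabla T_l-\theta\|_*\}$ is valid.*

*Proof.* Put $a=\|\nabla T_2-\nabla T_1\|_*\le2GR$. Label the tangents so that $\|\nabla T_2-\theta\|_*\ge a/2$. Since $T_l(x)\le F(x)$,

$$\hat F(x+\xi)\le F(x)+\langle\nabla T_1,\xi\rangle+\big(\langle\nabla T_2-\nabla T_1,\xi\rangle-a/2\big)_+ .$$

The middle term has mean zero. The Gaussian in the last term has standard deviation at most $a/\Theta$. That term therefore has mean at most $(a/\Theta)e^{-\Theta^2/8}\le\eta$. ∎

**Lemma 6.** *Let $\mathbf p$ be admissible with mean in $\operatorname{dom}\psi$. Let $\mathcal C$ be the set of tuples with mean in $\operatorname{dom}\psi$ and finite $\mathcal D(\cdot\|\mathbf p)$. Suppose $\mathcal M\ge\Lambda$ whenever $\mathcal D(\cdot\|\mathbf p)\le\rho$, where $\rho>0$. Then either $\mathcal M\ge\Lambda$ on $\mathcal C$, or there are $\beta>0$ and an admissible $\mathbf p^+\in\mathcal C$ with*

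$$\beta(\mathcal M(\mathbf q)-\Lambda)\ge\rho+\mathcal D(\mathbf q\|\mathbf p^+)-\mathcal D(\mathbf q\|\mathbf p)\qquad\text{for all }\mathbf q\in\mathcal C.\tag{7}$$

*Proof.* Both $\mathcal M$ and $\mathcal D(\cdot\|\mathbf p)$ are finite and convex on the convex set $\mathcal C$, and $\mathbf p$ is a Slater point. Hence $\mathcal M-\Lambda+\kappa(\mathcal D-\rho)\ge0$ on $\mathcal C$ for some $\kappa\ge0$. If $\kappa=0$, the first alternative holds.

Otherwise let $\beta=1/\kappa$ and $J=\beta\mathcal M+\mathcal D(\cdot\|\mathbf p)$, so that $J\ge\beta\Lambda+\rho$ on $\mathcal C$. With $\tilde p_j\propto e^{-\beta N_j\hat F_j}p_j$,

$$J(\mathbf q)=\text{const}+\beta\psi(u)+\sum_j\mathrm{KL}(q_j\|\tilde p_j)/N_j .$$

Each $\tilde p_j$ has full support and an everywhere finite Laplace transform. The conjugate $\omega_j$ of its log-Laplace transform is therefore finite and differentiable. Its exponential tilt with parameter $\nabla\omega_j(u)$ has mean $u$.

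Let $u^+$ minimize $\beta\psi+\sum_j\omega_j/N_j$, and let $p_j^+$ be the tilt with mean $u^+$. The resulting tuple is admissible and belongs to $\mathcal C$. For $q_j$ with mean $u$,

$$\mathrm{KL}(q_j\|\tilde p_j)=\mathrm{KL}(q_j\|p_j^+)+\omega_j(u^+)+\langle\nabla\omega_j(u^+),u-u^+\rangle .$$

Sum with weights $1/N_j$ and use the optimality of $u^+$. This gives $J(\mathbf q)\ge J(\mathbf p^+)+\mathcal D(\mathbf q\|\mathbf p^+)$, which implies (7). ∎

## B Proof of Lemma 1

We maintain a point $\bar x$ and valid models that satisfy (5) with radius $\rho_{i-1}$ and error $\Delta$. Initially, $\bar x$ minimizes $\psi$, the models are the tangents at $\bar x$, and $\Delta=2mGR$. While $\Delta>\varepsilon_i$, we run a stage that halves it. There are $O(\mathcal L)$ stages.

Let $\alpha=\rho_i/\rho_{i-1}\le1$. For the current $\bar x$, define

$$F_j^\alpha(v)=\alpha^{-1}\big[F_j((1-\alpha)\bar x+\alpha v)-(1-\alpha)F_j(\bar x)\big],\qquad\Phi^\alpha=\psi+\sum_{j\ge i}F_j^\alpha .$$

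Each $F_j^\alpha$ is a $\rho_i$-copy. Convexity gives $F_j^\alpha\le F_j$, so its valid models are valid for $F_j$.

A stage starts with $\mathbf p'=\mathbf p$. It repeatedly runs $\mathrm{Step}_i$ on $(F_j^\alpha),\psi,\mathbf p'$, obtaining $v$ and $\mathcal M'$, and then makes one of two moves.

*Primal move.* If $\Phi^\alpha(v)\le\Phi(\bar x)-\Delta/4$, replace $\bar x$ by $(1-\alpha)\bar x+\alpha v$. By convexity of $\psi$, this lowers $\Phi(\bar x)$ by at least $\alpha\Delta/4$.

*Dual move.* Otherwise, $\mathcal M'\ge\Lambda:=\Phi(\bar x)-\Delta/2$ whenever $\mathcal D(\cdot\|\mathbf p')\le\rho_i$. Apply Lemma 6. In its second alternative, replace $\mathbf p'$ by $\mathbf p^+$.

Fix $\mathbf q$ with $\mathcal D(\mathbf q\|\mathbf p)\le\rho_{i-1}$ and mean in $\operatorname{dom}\psi$. By (7), $\mathcal D(\mathbf q\|\mathbf p')$ stays finite. So if the first alternative of Lemma 6 occurs, $\mathcal M'$ certifies error $\Delta/2$ and the stage ends.

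After $\lceil2/\alpha\rceil$ primal moves, the old models certify error $\Delta/2$. After $T=\lceil1/\alpha\rceil$ dual moves, summing (7) gives

$$\sum_{t\le T}\beta_t(\mathcal M_t(\mathbf q)-\Lambda_t)\ge T\rho_i-\rho_{i-1}\ge0 .$$

Every $\Lambda_t$ is at least the current $\Phi(\bar x)-\Delta/2$. Averaging the models of each mode with weights proportional to $\beta_t$ therefore certifies error $\Delta/2$. In all cases, the stage has $O(1/\alpha)$ moves. ∎

## C Proof of Lemma 2

Drop the index $i$ from $F_i,H_i,r_i,\rho_i$. Let $o$ be the mean of $\mathbf p$, and let $A$ be the ellipsoid of Lemma 4 for $p_i$. By the Brascamp–Lieb inequality, $p_i$ has covariance at most $\sigma_i^2I$. Hence $A+Y\subseteq o+B_{2r}\subseteq B_{3R}$.

Call the mode at $o$ to obtain $P$. Put $\phi=F-P$ and $\phi'=F'-\nabla P$. By (4), $\phi'(v)\in\mathcal E_i(2\rho r)$ for all $v\in A+Y$.

**Checks.** To *check* $(a,y)\in A\times Y$, call the mode at $a$ and $a+y$ and test whether

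$$\|\phi'(a+y)\|_*\le\eta,\qquad|\phi(a+y)-\phi(a)|\le3\eta .\tag{8}$$

If the first test fails, we have the required vector $e$. If the second fails, let $\chi(s)=\phi(a+sy)$ and $\mu(s)=\langle F'(a+sy),y\rangle$. The function $\mu$ is non-decreasing, and $|\mu|\le Gr$. Call $[s,s']$ *heavy* if

$$|\chi(s')-\chi(s)|>2\eta(s'-s)+\eta\,\frac{\mu(s')-\mu(s)}{2Gr}.$$

The interval $[0,1]$ is heavy, and so is at least one half of any heavy interval. With $O(\mathcal L)$ calls, bisection finds a heavy interval of length at most $\eta^2/(2G^2r^2)$. Since $\chi$ is $Gr$-Lipschitz, $\mu$ varies by at most $\eta$ on this interval.

Choose $s''$ in it where the derivative of the known function $P(a+sy)$ equals its average slope. The average slope of $F(a+sy)$ is within $\eta$ of $\mu(s'')$. Therefore $|\langle\phi'(a+s''y),y\rangle|>\eta$, and $e=\phi'(a+s''y)$ is as required.

From now on, assume that all checks pass.

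**Probes.** For a vector $\theta$ and $a\in A$, define the known continuous function

$$\pi_\theta(a)=\min_{y\in Y}\{P(a+y)-\langle\theta,a+y\rangle\}.$$

To *probe* $(\theta,a)$, take a minimizer $y$ and check $(a,y)$. With $T$ the tangent of $F$ at $a+y$, form the affine function

$$\ell_{\theta,a}(x)=\min_{y'\in Y}\{T(x+y')-\langle\theta,x+y'\rangle\}=T(x)-\langle\theta,x\rangle-\|\nabla T-\theta\|_* .$$

For any two probes $(\theta,a)$ and $(\theta,a')$,

$$\ell_{\theta,a}(a)\ge\pi_\theta(a)+\phi(a)-5\eta,\qquad\ell_{\theta,a'}(a)\le\pi_\theta(a)+\phi(a)+3\eta .\tag{9}$$

For the first inequality, write

$$T(a+y')-\langle\theta,a+y'\rangle=\pi_\theta(a)+\phi(a+y)+\langle\nabla P(a+y)-\theta,y'-y\rangle+\langle\phi'(a+y),y'-y\rangle .$$

The third term is non-negative by optimality of $y$, and (8) bounds the second and fourth. For the second inequality, tangents lie below $F$, so $\ell_{\theta,a'}(a)\le\pi_\theta(a)+\phi(a+y)$. Now apply (8).

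We generate multipliers $\theta_0=0,\theta_1,\dots$, and always probe $(\theta_t,o)$. Write

$$\ell_t=\ell_{\theta_t,o},\qquad E_t(a)=\pi_{\theta_t}(a)+\phi(a)-\ell_t(a).$$

Suppose $(\theta_t,a)$ has been probed, and put $l=\ell_{\theta_t,a}-\ell_t$. By (9), $l(a)\ge E_t(a)-5\eta$ and $l(o)\le8\eta$. Using (9) again and $\|\nabla l\|\le2G$, we get

$$-3\eta\le E_t(a)\le13\eta+2GR .\tag{10}$$

Lemma 4, applied to $l-8\eta$, shows that whenever $\mathrm{KL}(q\|p_i)\le c$,

$$\mathbb E_q\max\{\ell_t,\ell_{\theta_t,a}\}\ge\min_A\ell_t+3(E_t(a)-13\eta)_+ .\tag{11}$$

**Rounds.** On $A\times Y$, define the known function

$$S_t(a,y)=P(a+y)-\pi_{\theta_t}(a)+\ell_t(a).$$

Let $\bar S_t$ be the supremum of all affine $l$ with $l(a+y)\le S_t(a,y)$ on $A\times Y$. It is closed and convex. Its domain is $A+Y$, which contains $o$ in its interior.

Round $t\ge1$ runs $\mathrm{Solve}_{i+1}$ with $\psi+\bar S_{t-1}$ and the remaining copies and measures. It obtains $v_t$ and models $\hat F_j$ for $j>i$. Define

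$$\Psi_t(u)=\psi(u)+\inf\sum_{j>i}\mathbb E_{q_j}\hat F_j,$$

where the infimum is over tuples of level $i+1$ with mean $u$ and divergence at most $\rho$. This function is convex and finite at $o$. By Jensen's inequality, it never equals $-\infty$. Since $\bar S_{t-1}$ is continuous at $o$, Fenchel duality gives $\theta_t$ with

$$\inf(\bar S_{t-1}+\Psi_t)=b_t+\inf(\Psi_t+\langle\theta_t,\cdot\rangle),\qquad b_t=\inf(\bar S_{t-1}-\langle\theta_t,\cdot\rangle).$$

Call the mode at $v_t$, and put

$$\Gamma_t=F(v_t)-\bar S_{t-1}(v_t),\qquad D_t=b_t+\Gamma_t-\min_A\ell_t .$$

The guarantee of $\mathrm{Solve}_{i+1}$ becomes

$$\Phi(v_t)\le\inf(\Psi_t+\langle\theta_t,\cdot\rangle)+\min_A\ell_t+D_t+\varepsilon_{i+1}.\tag{12}$$

For $t\ge1$, call a probe $(\theta_t,a)$ *successful* if

$$D_t\le3(E_t(a)-13\eta)_++48\eta .$$

On success, return $v_t$, the models from round $t$, and $\hat F_i=\langle\theta_t,\cdot\rangle+\max\{\ell_t,\ell_{\theta_t,a}\}$. The last model is valid by Lemma 5. If $\mathcal D(\mathbf q\|\mathbf p)\le\rho$, then $\mathrm{KL}(q_i\|p_i)\le c$. So (11) and (12) give (5) with error $\varepsilon_{i+1}+48\eta=\varepsilon_i/4$.

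An unsuccessful probe satisfies

$$D_t>48\eta,\qquad E_t(a)<D_t/3-3\eta .\tag{13}$$

**Finding a successful probe.** Round $t$ makes two further choices.

First, let $T$ be the tangent at $v_t$, and let $(a',y')$ maximize $T(a+y)-S_{t-1}(a,y)$. Subtracting this maximum from $T$ gives a minorant of $\bar S_{t-1}$. Evaluating at $v_t$ shows that the maximum is at least $\Gamma_t$. Check $(a',y')$ and probe $(\theta_{t-1},a')$. Then

$$\Gamma_t\le F(a'+y')-S_{t-1}(a',y')\le E_{t-1}(a')+3\eta .$$

Second, let $a''$ minimize $\ell_t$ on $A$. Probe $(\theta_t,a'')$ and $(\theta_{t-1},a'')$. We have

$$b_t\le\min_{y\in Y}\{S_{t-1}(a'',y)-\langle\theta_t,a''+y\rangle\}=\min_A\ell_t+E_t(a'')-E_{t-1}(a'').$$

Adding the two bounds and using (10) gives

$$D_t\le E_t(a'')+E_{t-1}(a')+6\eta .\tag{14}$$

Suppose no probe succeeds. For $t=1$, inequalities (10), (13) and (14) give $D_1\le4GR$. For $t\ge2$, inequalities (13) and (14) give $D_t<(D_t+D_{t-1})/3$, so $D_t<D_{t-1}/2$. Since $D_t>48\eta$, this can continue for only $O(\mathcal L)$ rounds. Each round makes $O(1)$ calls to mode $i$. ∎

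## D Proofs of Lemma 3 and Theorem 1

**Lemma 3.** Drop the index $j$. The bound on $N$ ensures that

$$2\rho r\le R/n^{3/2},\qquad\frac r\eta\cdot\frac{\varepsilon\sqrt n}R\le\frac12 .$$

Let $V$ attain the width in (3). Each update (6) adds $zz^\top$, where $z=e/\|e\|_{H^{-1}}$, and doubles $\det H$. Since $\|e\|_{H^{-1}}>\eta/r$, we have $\operatorname{dist}(z,V)\le1/2$ and $\|z\|\le W:=GR/\eta$.

After $M$ updates, bound $\det H$ by the product of the determinants of its blocks on $V$ and $V^\perp$. Bounding each of these through its trace gives

$$2^M\le(1+MW^2/n)^n\,e^{M/4}.$$

Hence $M=O(n\log W)=O(n\Theta^2)$, which is at most $N/m$ when the constant in $N^*$ is large enough. ∎

**Correctness of Algorithm 1.** In the completed run, the final matrices satisfy $\log\det H_j\le N_j/m$. Let $x^*$ minimize $h$ on $Q$, and take $q_j=\mathcal N(x^*,\sigma_j^2H_j^{-1})$. Since $H_j\succeq I$,

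$$\mathrm{KL}(q_j\|p_j)\le\tfrac12\big(R^2/\sigma_j^2+\log\det H_j\big)\le N_j/m .$$

Thus $\mathcal D(\mathbf q\|\mathbf p)\le1=\rho_0$. By (5) and validity, the output satisfies

$$h(v)\le\mathcal M(\mathbf q)+\varepsilon_1\le h(x^*)+m\eta+\varepsilon_1\le h(x^*)+\varepsilon .$$

**Call counts.** In one run, let $a_i$ count the attempts at $\mathrm{Step}_i$, and let $c_i$ count the instances of $\mathrm{Solve}_i$. Line 4 limits the number of failed attempts. Lemmas 1 and 2 therefore give

$$c_1=1,\qquad a_i\le C\mathcal L\frac{\rho_{i-1}}{\rho_i}c_i+2N_i,\qquad c_{i+1}\le C\mathcal La_i .$$

By induction, $a_i\le(C\mathcal L)^{2i-1}N_i$. Mode $j$ is called only at levels $i\le j$, so one run calls it at most $(C\mathcal L)^{2m}N_j$ times.

By Lemma 3, a budget is doubled only while it is below $N_j^*$. Hence $N_j\le2N_j^*\le C^m\mathcal Ln_j$ throughout. Since $\log N_j^*=O(\mathcal L)$, there are $O(m\mathcal L)$ runs. Multiplying these bounds proves Theorem 1. ∎

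## E Proofs of the Corollaries

**Corollaries 1 and 2.** If $w_j(k,t)\le\delta t^\nu$, the inequality in (3) holds once $n\ge\max\{1,k\}$ and $n^{(1+3\nu)/2}\ge\delta R^{1+\nu}/\varepsilon$. This proves Corollary 1. Taking $V$ to be the $y$-block gives $\delta_j^{(d_y)}\le\delta_x+\delta_{xy}$, which proves Corollary 2. ∎

**Corollary 3.** Start from $x_0=0$. Given $x_t$, add $\lambda_j\|\cdot-x_t\|^2$ to both $f_j$ and $s_j$. The modes become convex, and their errors do not change. Their sum $h_t$ is $\lambda$-strongly convex and $L'$-smooth, where $L'=mL+2\lambda$.

Suppose the minimizer of $h_t$ is within $R$ of a known center. Add linear functions that sum to zero to the modes, and the same functions to their proxies, so that all modes have the same gradient at the center. Assumption 2 then holds with $G=12L'R$. Corollary 1 with accuracy $\lambda R^2/8$ returns a point within $R/2$ of the minimizer. It calls mode $j$ at most $\tilde O(\min_k\{1+k+\sqrt{\delta_j^{(k)}/\lambda}\})$ times.

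Begin with $R=\|\nabla h(x_t)\|/\lambda\le\sqrt{2mL\Delta_h}/\lambda$. Logarithmically many halvings give $x_{t+1}$ with $\|\nabla h_t(x_{t+1})\|\le\varepsilon/4$. If $\|\nabla h(x_{t+1})\|>\varepsilon$, then $D=\|x_{t+1}-x_t\|>3\varepsilon/(8\lambda)$. Convexity of $h_t$ gives

$$h(x_t)-h(x_{t+1})\ge\lambda D^2-\varepsilon D/4\ge3\varepsilon^2/(64\lambda).$$

So there are $O(1+\lambda\Delta_h/\varepsilon^2)$ outer steps. ∎

## F Proof of Theorem 2

We use a smoothed maximum, as in Guzmán and Nemirovski (2015), with random directions, as in Woodworth and Srebro (2016). Let $u_1,\dots,u_K$ be uniformly random orthonormal vectors. Put $\kappa=3\varepsilon\sqrt K/R$ and $\gamma=R/(4K^{3/2})$, and define

$$F_l(x)=\min_y\Big\{\kappa\max_{j\le l}\big(\langle u_j,x+y\rangle-j\gamma\big)+\frac{4\kappa}\gamma\|y\|^2\Big\},\qquad f=F_K .$$

The minimizing $y$ has norm at most $\gamma/8$. Each $F_l$ is convex. Its gradient lies in $\kappa\operatorname{conv}\{u_j\}$ and is Lipschitz with constant $8\kappa/\gamma=96\varepsilon K^2/R^2$.

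Suppose $|\langle u_j,z\rangle|\le\gamma/4$ for all $j\ge l$. Within distance $\gamma/4$ of $z$, no piece $j>l$ exceeds piece $l$. Hence $f=F_l$ on $z+B_{\gamma/8}$. Let $P_z=F_l$ for the least such $l\le K$, and let $P_z=f$ if there is none.

**Profile.** The errors lie in a $K$-dimensional space, have norm at most $2\kappa$, and vanish for $t\le\gamma/8$. Let $k<K$ and $t>\gamma/8$. Since $n-1\ge36K$, monotonicity and the minimality of $n$ give

$$w(k,t)\ge w\big(n-1,R/(n-1)^{3/2}\big)>\varepsilon\sqrt{n-1}/R\ge2\kappa .$$

So the profile is at most $w$.

**Hardness.** Pad the method to $K-1$ calls, and regard its output as the query $z_K$. Simulate it as follows. Answer $z_s$ with $F_l$, where $l\le s$ is least such that $|\langle u_j,z_s\rangle|\le\gamma/4$ for $l\le j<s$. Then $z_s$ depends only on $u_1,\dots,u_{s-1}$ and the random seed.

By concentration on the sphere, $|\langle u_j,z_s\rangle|\le\gamma/4$ for all $s\le j\le K$, except with probability $2K^2\exp(-(d-K)\gamma^2/(288R^2))$. For large $d$, this is below $1/2$. Outside the exceptional event, the simulation agrees with the true oracle, and

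$$f(z_K)\ge-\kappa\gamma\big(K+\tfrac14+\tfrac1{16}\big)\ge-\tfrac98\varepsilon,\qquad f\Big(-\frac R{\sqrt K}\sum_ju_j\Big)\le-3\varepsilon .$$

Averaging over the $u_j$ gives one instance on which the method fails with probability at least $1/2$.

**Hessian similarity.** If $w(k,t)=\delta_kt$, minimality gives $\delta_{n-1}>\varepsilon(n-1)^2/R^2\ge96\varepsilon K^2/R^2$. Thus $\delta^{(k)}\le\delta_k$ for $k<K$, while $\delta^{(k)}=0$ for $k\ge K$. A value-and-gradient reply is determined by $P_z$, so the same lower bound applies. Finally, (3) gives $n+\sqrt{\delta_nR^2/\varepsilon}\le2n$. ∎

## G Proof of Theorem 3

The construction is a one-sided form of the norm of a chain used by Kornowski and Shamir (2022). Put $K=T+1$, $S=8\varepsilon\sqrt n/R$, $\zeta=4\varepsilon/R$ and $\beta=\varepsilon/(2S)$. Pad the method to $T$ calls using calls to $g$, and regard its output as one more call $z_K$ to $g$.

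**Replies.** After seeing $z_s$, choose a unit vector $u_s$ orthogonal to $z_1,\dots,z_s$ and to all earlier $u_l$. Define an affine map $a:\mathbb R^d\to\mathbb R^K$ by

$$a_1(x)=\beta+\langle u_1,x\rangle,\qquad a_l(x)=\langle u_l-\tfrac12u_{l-1},x\rangle\quad(l\ge2).$$

On the span of the $u_l$, its linear part $A$ has singular values in $[1/2,3/2]$.

We have $a_l(z_s)=0$ for $l>s$. Some $a_l(z_s)$ with $l\le s$ is positive, since otherwise $\langle u_s,z_s\rangle\le-2^{1-s}\beta<0$. So $p_s=a(z_s)_+/\|a(z_s)_+\|$ is a non-negative unit vector supported on the first $s$ coordinates.

Answer a call to $g$ with the value and gradient of $S\langle p_s,a(\cdot)\rangle$ at $z_s$. This involves only $u_1,\dots,u_s$. Answer a call to $f$ with zero value and zero gradient.

**Consistent functions.** Choose a unit vector $e$ orthogonal to all $z_s$ and $u_s$. Let $\mathcal P$ be the set of all $p_s$. Let $\mathcal P_f$ consist of those arising at calls to $f$, so that $|\mathcal P_f|\le n$. Put

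$$\tilde h(x)=\max_{p\in\mathcal P}\big\{S\langle p,a(x)\rangle-\zeta\,\mathbf 1[p\notin\mathcal P_f]\,\langle e,x\rangle\big\}.$$

By Cauchy–Schwarz, $p_s$ is the unique maximizer at $z_s$. So $\tilde h$ is affine near each $z_s$. Convolution with a narrow symmetric smooth kernel gives a convex $C^\infty$ function $h$ that equals $\tilde h$ near each $z_s$ and satisfies $|h-\tilde h|<\varepsilon/2$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $B_1$ and equal to $1$ near $0$, with $\|\nabla\chi\|\le2$. Set

$$f(x)=-\zeta\langle e,x\rangle\sum_z\chi\big((x-z)/\iota\big),\qquad g=h-f .$$

The sum runs over the distinct points $z_s$ with $p_s\notin\mathcal P_f$. Take $\iota$ so small that the balls of radius $\iota$ about distinct query points are disjoint. Then $f$ and $g$ agree with all replies. Moreover, $\|\nabla f\|\le3\zeta$ and $\|\nabla g\|\le\frac32S+4\zeta\le28\varepsilon\sqrt n/R$.

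**Gap.** Define $v\in\mathbb R^K$ by $v_l=(\sum_{p\in\mathcal P_f}[p]_l^2)^{1/2}$. Then $\|v\|\le\sqrt n$. Also, $\langle p,v\rangle\ge1$ on $\mathcal P_f$ and $\langle p,v\rangle\ge0$ on $\mathcal P$.

Choose $x^\dagger$ in the span of the $u_l$ with $Ax^\dagger=-Rv/(4\sqrt n)$, so that $\|x^\dagger\|\le R/2$. At the point $x^*=x^\dagger+Re/2\in B_R$,

$$\tilde h(x^*)\le S\beta-\min\{SR/(4\sqrt n),\ \zeta R/2\}=-\tfrac32\varepsilon .$$

Therefore $h(x^*)<-\varepsilon$, while the output has $h(z_K)>0$. ∎
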